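\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}\hspace{0.5mm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Proof of Convergence for\\ Nonlinear Higher-Order Label Spreading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear higher-order label spreading classifies the nodes of a hypergraph by repeatedly applying a homogeneous order-preserving map, adding a positive label vector, and rescaling. Tudisco, Benson, and Prokopchik established its global convergence through a contraction argument in Hilbert's projective metric. Here, we derive their main convergence theorem from a one-line inequality and a geometric series, with no fixed point theorem and no auxiliary lemma. The proof also gives the best possible rate, and it shows that the boundedness hypothesis can be weakened to the existence of one bounded orbit.
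\end{abstract}

\section{Introduction}

Label spreading infers missing labels on a graph by diffusing the known ones along its edges~\cite{zhou}. Tudisco, Benson, and Prokopchik~\cite{tbp} introduced a nonlinear higher-order version (NHOLS), whose iterates have the form
\begin{equation}\label{eq:iteration}
f^{(r+1)}=\frac{F(f^{(r)})+y}{\varphi\big(F(f^{(r)})+y\big)},\qquad r=0,1,2,\dots
\end{equation}
The map $F$ spreads the labels, the positive vector $y$ stores the input labels, and the function $\varphi$ fixes the scale. Their main theorem~\cite[Theorem~3.3]{tbp} says that if $F(f)\le Cy$ whenever $\varphi(f)=1$, then all positive starting points lead to the same positive limit. Its proof combines upper and lower estimates for ratios of iterates, a logarithmic inequality derived from Jensen's inequality, the completeness of a cone slice in Hilbert's metric, and the contraction principle.

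Here, we give a shorter proof that quotes no outside result. The hypothesis says that $F(f)$ makes up at most the fraction $q=C/(1+C)$ of $F(f)+y$. So if two normalized vectors exceed each other by factors of at most $1+s$ and $1+t$, then their images do so by factors of at most $1+qs$ and $1+qt$. Rescaling does not affect the product of the two factors, and
\[
(1+qs)(1+qt)-1\le q\,\big((1+s)(1+t)-1\big)
\]
simply because $q^2\le q$. It only remains to sum a geometric series.

Two points about the statement need care. First, the proof in~\cite{tbp} uses that $F$ and $\varphi$ preserve order, although the printed statement does not list this assumption. Second, the limit is called a fixed point of $F(f)+y$ there, while the proof produces a fixed point of the normalized map in~\eqref{eq:iteration}. We state the theorem with both points made explicit. This is unavoidable: Section~\ref{sec:examples} shows that it is false if either map is allowed to violate order, or if ``fixed point'' is read without the normalization.

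\subsection{Related work}

\xhdr{Nonlinear label spreading}
The closest argument is that of~\cite{tbp}. We take from it the observation that $s,t\ge0$ for normalized vectors. Our inequality~\eqref{eq:key} is equivalent to the upper estimate obtained there by a longer computation. We differ in what is done with it. The original proof passes to logarithms and reaches a contraction factor that depends on the pair of points, whereas multiplying two copies of~\eqref{eq:key} gives the constant $q$ at once. Later work by the same authors~\cite{pbt} treats general hypergraphs, assumes order preservation explicitly, and relies on the earlier theorem for convergence.

\xhdr{Nonlinear Perron--Frobenius theory}
The contraction approach through Hilbert's metric goes back to Birkhoff~\cite{birkhoff}; see~\cite{ln} for the nonlinear theory. Krause~\cite{krause} and Nuzman~\cite{nuzman} proved closely related convergence theorems, also by metric contraction, for normalized iterations of concave maps and of maps arising in power control. Sittoni and Tudisco~\cite{st} work in Thompson's metric, where their bound loses a factor of two in the normalization unless the Jacobian is entrywise positive. Lins~\cite{lins} gives general convergence criteria for maps known to have a positive eigenvector. The link between bounded orbits and positive eigenvectors, which appears in Corollary~\ref{cor:orbit}, is a classical theme~\cite{gg}.

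\xhdr{Oscillation estimates}
The quantity $\rho$ that we track is not new. It equals $e^{d}-1$, where $d$ is Hilbert's distance, and it is Hopf's oscillation~\cite{hopf,en} of the entrywise ratio divided by the smallest ratio. The idea that a common term of fixed relative weight shrinks oscillations comes from the Markov--Doeblin argument for stochastic matrices; see~\cite{gq} for versions on cones.

\section{Background on Homogeneous Maps}\label{sec:background}

Inequalities and logarithms of vectors are entrywise, and $\RR^n_+$ and $\RR^n_{++}$ denote the nonnegative and the positive vectors. A scalar- or vector-valued map $\Phi$ on $\RR^n_{++}$ is \emph{one-homogeneous} if $\Phi(cu)=c\,\Phi(u)$ for all $c>0$, and \emph{order-preserving} if $u\le v$ implies $\Phi(u)\le\Phi(v)$. For a map with both properties and for $a,b>0$,
\[
av\le u\le bv\quad\Longrightarrow\quad a\,\Phi(v)\le\Phi(u)\le b\,\Phi(v).
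\]
Taking $a$ and $b$ close to $1$ shows that such a map is continuous on $\RR^n_{++}$.

\section{Convergence of Nonlinear Higher-order Label Spreading}

We first state the result for NHOLS and then prove the general theorem behind it. Section~\ref{sec:main} depends only on Section~\ref{sec:background}.

\subsection{Global convergence with mixing functions}\label{sec:nhols}

Let $A$ be a nonnegative $n\times n$ matrix and $\cA$ a nonnegative $n\times n\times n$ tensor, with positive degrees $d_i=\sum_jA_{ij}$ and $\delta_i=\sum_{jk}\cA_{ijk}$. Put $S_{ij}=A_{ij}/\sqrt{d_id_j}$ and $B_{jk}=\sum_i\cA_{ijk}$. For a mixing function $\sigma\colon\RR^2_{++}\to\RR_{++}$, write $\sigma_{jk}(f)=\sigma(f_j/\sqrt{\delta_j},f_k/\sqrt{\delta_k})$ and
\[
\cS(f)_i=\frac1{\sqrt{\delta_i}}\sum_{jk}\cA_{ijk}\,\sigma_{jk}(f),
\qquad
\varphi(f)=\frac12\Big(\sum_{jk}B_{jk}\,\sigma_{jk}(f)^2\Big)^{1/2}.
\]
NHOLS is the iteration~\eqref{eq:iteration} with this $\varphi$, with $F(f)=\alpha\cS(f)+\beta Sf$ for some $\alpha,\beta\ge0$, and with a weighted and smoothed label vector $y>0$.

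\begin{theorem}\label{thm:nhols}
If $\sigma$ is one-homogeneous and order-preserving, then NHOLS has exactly one positive stationary point, and its iterates converge to this point from every $f^{(0)}>0$.
\end{theorem}

This is~\cite[Theorem~3.1]{tbp}, again with order preservation made explicit. We deduce it in Section~\ref{sec:extension}.

\subsection{Main convergence result}\label{sec:main}

Given $F$, $\varphi$, and $y$, write
\[
G(f)=F(f)+y,\qquad Tf=\frac{G(f)}{\varphi(G(f))},\qquad \Sigma=\{f>0:\varphi(f)=1\}.
\]
Thus~\eqref{eq:iteration} reads $f^{(r+1)}=Tf^{(r)}$.

\begin{theorem}\label{thm:main}
Let $F\colon\RR^n_{++}\to\RR^n_{+}$ and $\varphi\colon\RR^n_{++}\to\RR_{++}$ be one-homogeneous and order-preserving, and let $y>0$. Suppose that, for some $C>0$, we have $F(f)\le Cy$ for all $f\in\Sigma$. Then $T$ has exactly one fixed point $f^*\in\Sigma$, and the sequence~\eqref{eq:iteration} converges to $f^*$ for every $f^{(0)}>0$. The error is $O(q^r)$, where $q=C/(1+C)$.
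\end{theorem}

Equivalently, $f^*$ is the only positive vector with $\varphi(f^*)=1$ for which $F(f^*)+y$ is a multiple of $f^*$.

\begin{proof}
For $u,v>0$ define
\[
\rho(u,v)=(1+s)(1+t)-1,\qquad\text{where}\quad 1+s=\max_i\frac{u_i}{v_i},\quad 1+t=\max_i\frac{v_i}{u_i}.
\]
Rescaling $u$ or $v$ does not change $\rho(u,v)$.

Let $u,v\in\Sigma$. Adding $CF(v)$ to both sides of $F(v)\le Cy$ gives $F(v)\le qG(v)$. Applying $\varphi$ to $u\le(1+s)v$ gives $s\ge0$, and applying $F$ gives
\begin{equation}\label{eq:key}
G(u)\le G(v)+sF(v)\le(1+qs)\,G(v).
\end{equation}
By symmetry, $t\ge0$ and $G(v)\le(1+qt)\,G(u)$. Hence
\[
\rho(Tu,Tv)=\rho(G(u),G(v))\le qs+qt+q^2st\le q\,\rho(u,v).
\]
We also have $\|\log u-\log v\|_\infty\le\max\{s,t\}\le\rho(u,v)$. Since $T$ takes values in $\Sigma$, it follows that
\begin{equation}\label{eq:decay}
\|\log T^ru-\log T^rv\|_\infty\le\rho(T^ru,T^rv)\le q^r\rho(u,v)\qquad\text{for all }u,v\in\Sigma,\ r\ge0.
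\end{equation}

Fix $u\in\Sigma$ and take $v=Tu$ in~\eqref{eq:decay}. The increments of $\log T^ru$ are then summable, so $T^ru$ converges to a positive vector $f^*$. By continuity, $f^*=Tf^*\in\Sigma$. Now take $v=f^*$ in~\eqref{eq:decay}. Every orbit in $\Sigma$ converges to $f^*$ with error $O(q^r)$, so there is no other fixed point. As $f^{(1)}\in\Sigma$ for every $f^{(0)}>0$, the proof is complete.
\end{proof}

\subsection{Extension to maps with a bounded orbit}\label{sec:extension}

The proof uses the bound $F\le Cy$ only along the two orbits being compared. This yields a necessary and sufficient condition.

\begin{corollary}\label{cor:orbit}
Let $F$, $\varphi$, and $y$ be as in Theorem~\ref{thm:main}, but without the bound $F\le Cy$. The sequences~\eqref{eq:iteration} with $f^{(0)}>0$ all converge to one positive fixed point of $T$ if and only if at least one of them is bounded.
\end{corollary}

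\begin{proof}
Convergent sequences are bounded. Conversely, $F\le G$ always holds, so the derivation of~\eqref{eq:decay} is always valid with $q=1$. Hence, if one orbit is bounded, then all are. Given $u,v\in\Sigma$, choose a vector $z>0$ above both of their orbits and $C>0$ with $F(z)\le Cy$. Then $F\le Cy$ along these orbits, so~\eqref{eq:decay} holds for this pair with some $q<1$. The last paragraph of the proof of Theorem~\ref{thm:main} now applies, with $q$ depending on the pair.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nhols}]
The maps $F$ and $\varphi$ inherit one-homogeneity and order preservation from $\sigma$. Lemma~\ref{lem:bounded} provides a bounded orbit, so Corollary~\ref{cor:orbit} applies.
\end{proof}

\section{Examples}\label{sec:examples}

\xhdr{The rate is sharp}
Take $n=2$, $F(f)=Cf$, $\varphi(f)=\|f\|_\infty$, and $y=(1,1)$. Starting from $f^{(0)}=(1,\frac12)$, we get $f^{(r)}=(1,1-\frac12q^r)$. So $q$ cannot be replaced by any smaller function of $C$.

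\medskip
The next three examples satisfy all the hypotheses printed in~\cite[Theorem~3.3]{tbp}.

\xhdr{The fixed point equation must be normalized}
Take $n=1$, $F(f)=\varphi(f)=f$, and $y=C=1$. The equation $F(f)+y=f$ has no solution.

\xhdr{Order preservation of $F$ cannot be dropped}
Take $n=2$, $\varphi(f)=\|f\|_\infty$, $y=(1,1)$, and $F(f)=2(f_2^2,f_1^2)/\|f\|_\infty$, with $F(0)=0$. The bound holds with $C=2$. However, $T$ exchanges $(1,\frac12)$ and $(\frac12,1)$, so the iterates need not converge.

\xhdr{Order preservation of $\varphi$ cannot be dropped}
Take $n=2$, $F(f)=(2f_1,f_2)$, and $y=(6,6)$. For the basis $u=(6,3)$, $v=(3,2)$, define the norm $\varphi(au+bv)=|a|+|b|$. Its unit sphere is bounded, so a constant $C$ exists. Since $G(u)=3u$ and $G(v)=4v$, both $u$ and $v$ are fixed points of $T$.

\xhdr{NHOLS can violate the global bound}
Let the graph and the hypergraph be a single unweighted triangle, and let $\sigma(a,b)=2\sqrt{ab}$. Then $\varphi(f)^2=f_1f_2+f_1f_3+f_2f_3$, so $\Sigma$ contains $(N,1,1)/\sqrt{2N+1}$ for every $N>0$. For $\beta>0$, the map $F$ is therefore unbounded on $\Sigma$, contrary to~\cite[Lemma~A.2]{tbp}. This is why we derive Theorem~\ref{thm:nhols} from Corollary~\ref{cor:orbit}.

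\section{Discussion}

The iteration~\eqref{eq:iteration} converges because a fixed share of every update is the same vector $y$. When two iterates are compared through $\rho$, this fact gives geometric decay directly. Existence, positivity, uniqueness, and the sharp rate are then all read from the single estimate~\eqref{eq:decay}. The same estimate covers mixing functions such as the geometric mean, for which the global bound can fail. We have not addressed the separate variational description of the limit in~\cite[Theorem~3.2]{tbp}.

\appendix
\section{Lemma used in the application}

This lemma is needed only for Theorem~\ref{thm:nhols}.

\begin{lemma}\label{lem:bounded}
Under the assumptions of Theorem~\ref{thm:nhols}, let $w=(\sqrt{d_1},\dots,\sqrt{d_n})$. The NHOLS orbit of $w/\varphi(w)$ is bounded.
\end{lemma}

\begin{proof}
If $\cA_{ijk}>0$, then $B_{jk}>0$, and $\varphi(f)=1$ forces $\sigma_{jk}(f)\le2/\sqrt{B_{jk}}$. So $\cS$ is bounded on $\Sigma$. Since $y>0$, there are $c>0$ and $R\ge1$ such that
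\[
cw\le\alpha\cS(f)+y\le Rc\,w\qquad\text{for all }f\in\Sigma.
\]
Let $K$ be the set of $f\in\Sigma$ that satisfy $aw\le f\le Ra\,w$ for some $a>0$. It contains $w/\varphi(w)$. It is bounded, because applying $\varphi$ to $aw\le f$ gives $a\le1/\varphi(w)$. Finally, $Sw=w$, so every such $f$ satisfies
\[
(\beta a+c)\,w\le G(f)\le R(\beta a+c)\,w.
\]
Dividing by $\varphi(G(f))$ shows that $T(K)\subseteq K$.
\end{proof}

\end{document}
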